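# Imitating a Rational Mentor on All Objectives: The Price of Convex Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner observes $m$ choices of a mentor and must then match her expected payoff on each of $n$ objectives. Agarwal et al. (2014) showed that the optimal regret is of order $\sqrt{\ln n/m}$, and asked whether it improves when the mentor is rational. We answer this question for mentors who maximize a linear utility without ties, and find that the answer depends on the shape of the learner's own utilities. Suppose the learner outputs a mixture of utility maximizers, exact or softmax, whose utilities have at most $s$ monotone pieces along every line. For $n\ge6$ and $m\ge\ln n$, its minimax expected regret is
$$\Theta\left(\min\left\{\sqrt{\frac{\ln n}{m}},\ \ \frac{n}{sm}+\frac{\sqrt{n\ln n}}{m}\right\}\right).$$
Unrestricted learners obey the same formula with $s=\infty$. Thus mixtures of linear or concave utilities lose a factor as large as $\Theta(\sqrt{n/\ln n})$, although the mentor's utility is linear. Randomly shifted staircase utilities attain the optimal rate.

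**Keywords:** multi-objective learning, apprenticeship learning, random utility models, lower bounds

## 1. Introduction

In robust multi-objective learning (Agarwal et al., 2014), each action has a payoff on several objectives, and a mentor demonstrates which action to take. The learner must find a decision rule that does about as well as the mentor under every weighting of the objectives. With $n$ objectives and $m$ examples, the best possible regret is of order $\sqrt{\ln n/m}$. It is attained by a mixture of rules, each of which maximizes a linear utility.

That result assumes nothing about the mentor. Its authors asked whether more can be achieved when she is *rational*, meaning that she maximizes a fixed but unknown linear utility. Think of a purchasing officer who ranks bids by a private scoring formula. An assistant that replaces her should match her average cost, delivery time and quality separately, because a different department cares about each.

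The natural way to imitate a utility maximizer is to fit a utility, or an ensemble of utilities, and act on it. Here the model is correctly specified, so linear utilities would seem to suffice. We show that they are statistically suboptimal, however they are fitted and however many are mixed. The same holds for all convex preferences, and in particular for all concave utilities.

**Our contributions.** We consider rational mentors without ties. We measure the complexity of a utility by its number $s$ of monotone pieces along a line, so that $s=1$ for linear utilities and $s\le2$ for concave ones. Our main result is a lower bound for all learners that output mixtures of $s$-piece utilities, with a matching upper bound for every $s$.

For concave utilities, rationality gives no improvement in the rate until $m$ is of order $n^2/\ln n$. An unrestricted learner starts to improve when $m$ is of order $n$. To match it at all sample sizes, $\Theta(\sqrt{n/\ln n})$ pieces are necessary and sufficient.

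A second lower bound, valid for $m\le n^2$, shows that expressive utilities cannot replace mixing. At $m\approx n^2/\ln n$, an optimal learner must mix $\Omega(\sqrt{n/\ln n})$ utilities, even if each is an arbitrary function used at an arbitrary softmax temperature.

**Organization of the paper.** Section 2 states the results, and Section 3 explains the obstruction informally. Section 4 gives the algorithm. Both lower bounds are proved in Section 5.

**Related work.** The algorithm of Agarwal et al. (2014), like the apprenticeship methods before it (Abbeel and Ng, 2004; Ratliff et al., 2006; Syed and Schapire, 2008; Ziebart et al., 2008), outputs exact or softmax maximizers of linear utilities, or mixtures of them. Our lower bound applies to any learner with such an output.

In inverse optimization, Fatemi et al. (2026) show that a rational mentor's action can be predicted with error probability $O(n/m)$, and that this is tight. This gives regret $O(n/m)$ in our model. Other recent work obtains fast rates for the utility that the mentor herself maximizes (Joshi et al., 2025; Dewasurendra, 2026; Sakaue, 2026; Gupta et al., 2026). For that criterion, in the online Euclidean setting, Gupta et al. show that acting on linear utilities is optimal. We find the opposite when every objective counts.

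Rajaraman et al. (2020) and Swamy et al. (2022) use a clone of the expert to reduce the variance of moment matching. Our upper bound borrows this idea. Their methods need known dynamics or a simulator, which here would amount to knowing the distribution of contexts. With that knowledge our separation disappears (see Section 2). Swamy et al. also prove that two specific algorithms, cloning and empirical moment matching, are suboptimal in MDPs. Gaps between proper and improper learners are known in classification (Daniely and Shalev-Shwartz, 2014; Bousquet et al., 2020). The gap here persists for arbitrary mixtures over a class much larger than the one containing the mentor.

Our hard instances adapt the examples of Luce (1956) and Tversky (1969), in which treating small and large differences differently leads to intransitivity. We combine this pattern with the unseen-label argument of Ehrenfeucht et al. (1989) and with a hidden biased coordinate, as in the lower bound of Agarwal et al. (2014).

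## 2. Problem formulation and main results

A *context* is a matrix $\mathbf R$ with finitely many rows in $[-1,1]^n$. Each row lists the payoffs of one action, and we identify the action with its row. An example is a pair $(\mathbf R,\bar{\mathbf r})$, where $\bar{\mathbf r}$ is the row chosen by the mentor. The learner, which may be randomized, receives $m$ independent examples from an unknown distribution $\mathcal D$. It outputs a *decision rule* $\hat{\mathbf p}$, which maps each context to a distribution over its rows. Define
$$\boldsymbol\mu(\hat{\mathbf p})=\mathbb E_{\mathcal D}\big[\mathbf R^\top\hat{\mathbf p}(\mathbf R)-\bar{\mathbf r}\big],\qquad \mathtt{Reg}(\hat{\mathbf p})=-\min_{j}\mu_j(\hat{\mathbf p}).$$

We call $\mathcal D$ *rational* if there is a probability vector $\mathbf q^*$ such that, almost surely, $\mathbf q^*\cdot\bar{\mathbf r}>\mathbf q^*\cdot\mathbf r$ for every row $\mathbf r\ne\bar{\mathbf r}$. No rule beats such a mentor on $\mathbf q^*$, and her own rule has $\boldsymbol\mu=\mathbf 0$. Hence $\mathtt{Reg}$ is nonnegative and equals the regret $\mathtt{Perf}^*-\mathtt{Perf}$ of Agarwal et al. (2014). Some condition on ties is necessary, since every mentor maximizes an added objective that is identically zero.

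**Rules based on preferences.** A *preference* is a complete and transitive relation $\succeq$ on $[-1,1]^n$. Every utility function defines one. A rule *follows* $\succeq$ if, whenever the context consists of two distinct rows $\mathbf r\succeq\mathbf r'$ in uniformly random order, it picks $\mathbf r$ with probability at least $1/2$. Nothing is required on larger contexts. The definition covers softmax at any temperature, and exact maximization with ties broken uniformly or by row position.

A preference *has $s$ pieces* if every line segment in the cube can be partitioned into at most $s$ intervals, on each of which the preference is weakly increasing or weakly decreasing. For example:

- Linear and lexicographic preferences have one piece.
- Convex preferences, such as those given by concave or quasi-concave utilities, have two pieces.
- Polynomial utilities of degree $s$ have $s$ pieces, as do networks with one hidden layer of $s-1$ ReLU units.

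Let $\mathcal P_s$ be the set of mixtures of rules that follow preferences with $s$ pieces. The mixing distribution may have any support and may depend on the training sample, but not on the test context.

**Main results.** Let $\varepsilon_s(n,m)$ be the infimum, over learners with output in $\mathcal P_s$, of the supremum of $\mathbb E[\mathtt{Reg}(\hat{\mathbf p})]$ over rational $\mathcal D$. Let $\varepsilon_\infty(n,m)$ be the same quantity with no restriction on the output. All implied constants below are absolute.

**Theorem 1** *For all $n\ge6$, $m\ge\ln n$ and $s\in\{1,2,\dots\}\cup\{\infty\}$,*
$$\varepsilon_s(n,m)=\Theta\left(\min\left\{\sqrt{\frac{\ln n}{m}},\ \ \frac{n}{sm}+\frac{\sqrt{n\ln n}}{m}\right\}\right).$$
*The lower bound holds with at most two actions per context. The upper bound holds for any finite number of actions.*

The two extremes compare as follows, up to constants.

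| | $\ln n\le m\le n$ | $n\le m\le n^2/\ln n$ | $m\ge n^2/\ln n$ |
|---|---|---|---|
| Mixtures of linear or concave utilities | $\sqrt{\ln n/m}$ | $\sqrt{\ln n/m}$ | $n/m$ |
| Unrestricted rules | $\sqrt{\ln n/m}$ | $\sqrt{n\ln n}/m$ | $\sqrt{n\ln n}/m$ |

The second result restricts the size of the mixture and leaves the preferences free.

**Theorem 2** *Let $n\ge6$ and $\ln n\le m\le n^2$. Suppose a learner always outputs a mixture of at most $k$ rules, each following some preference. Then on some rational $\mathcal D$ with at most two actions per context,*
$$\mathbb E[\mathtt{Reg}(\hat{\mathbf p})]=\Omega\left(\min\left\{\frac nm,\ \frac1k\sqrt{\frac{\ln n}{m}}\right\}\right).$$

At $m=\lceil n^2/\ln n\rceil$, the optimal regret is of order $(\ln n/n)^{3/2}$. The two theorems give lower bounds of order $\ln n/(sn)$ and $\ln n/(kn)$. So the optimal rate requires both $s$ and $k$ to be $\Omega(\sqrt{n/\ln n})$.

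**The obstruction is statistical.** The mentor's own rule lies in $\mathcal P_1$ and has zero regret. Moreover, a learner with unlimited *unlabeled* contexts could label them using the output of an optimal unrestricted learner, and then run the algorithm of Agarwal et al. (2014). By Theorem 3 below, it would obtain a rule in $\mathcal P_1$ with regret $O(\varepsilon_\infty)$. Theorem 1 says that such a rule cannot in general be found from the $m$ examples alone.

## 3. Intuition: two approaches that fail, and why a staircase helps

This section is informal. Let $z$ be a coordinate that trades one objective against another, and suppose there are two kinds of context.

- *Short comparisons* are frequent. The two actions differ very slightly in $z$, and substantially in other objectives that the mentor ignores. She takes the smaller $z$.
- *Long comparisons* have total probability about $n/m$. The actions differ greatly in $z$, and one of them has one of about $n$ rare features, about which the mentor feels strongly. These contexts are arranged so that she always takes the larger $z$.

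The rule "take the larger $z$ exactly when the gap is large" is perfect. But it is intransitive, because many small gaps add up to a large one.

**Idea 1: dislike $z$, as the mentor does.** Many rare features never appear in training, and the learner must guess whether the mentor likes them. Every wrong guess lowers $z$. The errors do not cancel, and the regret is of order $n/m$.

**Idea 2: mix in preferences that like $z$.** This reduces the bias only in proportion to the weight of those preferences, so the weight must be large. The rule then errs on a constant fraction of short comparisons. These errors must cancel on the other objectives, whose means are known only to within $\sqrt{\ln n/m}$.

**A staircase.** A utility can decrease in $z$ locally and increase globally, if it has upward jumps. When the jumps are placed at random, a short comparison rarely straddles one. With $s$ pieces, this handles all long comparisons with gap above about $1/s$. The remaining ones cost about $1/s$ each, which explains the term $n/(sm)$.

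## 4. Learning from a rational mentor: algorithm and analysis

**Tools: two known learners.** The first learner needs no assumption on the mentor.

**Theorem 3 (Agarwal et al., 2014, Theorem 1)** *There is a learner that outputs an average of $m$ maximizers of linear utilities, such that for every mentor, possibly randomized, and every $\delta\in(0,1)$, with probability at least $1-\delta$ we have $\min_j\mu_j(\hat{\mathbf p})\ge-O\big(\sqrt{\ln(n/\delta)/m}\big)$.*

Its ties may be broken by row position. Integrating over $\delta$ gives $\varepsilon_1(n,m)=O(\sqrt{\ln n/m})$.

The second learner clones the mentor. Given examples $(\mathbf R_t,\bar{\mathbf r}_t)$, let $\mathbf w$ minimize $\|\mathbf w\|_2^2$ subject to
$$\mathbf w\ge\mathbf 1,\qquad \mathbf w\cdot(\bar{\mathbf r}_t-\mathbf r)\ge1\quad\text{for all $t$ and all rows $\mathbf r\neq\bar{\mathbf r}_t$ of $\mathbf R_t$}.\tag{1}$$
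The vector $\mathbf 1+C\mathbf q^*$ is feasible for large $C$, so the minimizer exists and is unique. Put $\hat{\mathbf q}=\mathbf w/\|\mathbf w\|_1$, and let $\mathbf h(\mathbf R)$ be the first row maximizing $\hat{\mathbf q}\cdot\mathbf r$. The following bound is the classical leave-one-out argument (Vapnik and Chervonenkis, 1974; see also Fatemi et al., 2026).

**Lemma 4** *If $\mathbf h$ is trained on $m_0$ examples from a rational $\mathcal D$, then $\Pr[\mathbf h(\mathbf R)\ne\bar{\mathbf r}]\le n/(m_0+1)$, where the probability is over the sample and a fresh example.*

**Proof** Solve (1) on $m_0+1$ examples. By the optimality conditions, $\mathbf w$ is a nonnegative combination of the normals of active constraints. By Carathéodory's theorem for cones, $n$ of these normals suffice. If an example supplies none of them, deleting it leaves the optimality conditions intact. The solution is then unchanged, and it predicts that example correctly. So at most $n$ of the $m_0+1$ leave-one-out predictions are wrong, and the claim follows by exchangeability. ∎

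An error costs at most 2 on each objective, so $\varepsilon_1(n,m)\le2n/m$.

### 4.1. Staircase utilities

Fix an integer $d\ge1$ and put $\lambda=2/d$. For a probability vector $\mathbf q$ and a shift $\theta\in[0,1)$, define
$$u_{\mathbf q,\theta}(\mathbf r)=3\left\lfloor\frac{\mathbf q\cdot\mathbf r}{\lambda}+\theta\right\rfloor+\hat{\mathbf q}\cdot\mathbf r .$$
Call the value of the floor the *level* of $\mathbf r$. Along any segment, the level is monotone and takes at most $d+1$ values. The utility is affine wherever the level is constant, so it has $d+1$ pieces. It is also increasing in every objective.

Let $\mathbf f_{\mathbf q}$ be the rule that draws $\theta$ uniformly and picks the first row maximizing $u_{\mathbf q,\theta}$. Then $\mathbf f_{\mathbf q}\in\mathcal P_{d+1}$. Random shifting is the standard dithering device (Roberts, 1962). Its role here is to ensure that, when the clone is right, the gain in direction $\mathbf q$ pays for the squared deviation from the mentor.

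**Lemma 5** *For any example $(\mathbf R,\bar{\mathbf r})$, the vector $\boldsymbol\ell=\mathbf R^\top\mathbf f_{\mathbf q}(\mathbf R)-\bar{\mathbf r}$ satisfies*
$$\mathbf q\cdot\boldsymbol\ell-\frac\lambda8\|\boldsymbol\ell\|_\infty^2\ \ge\ -\frac{3\lambda}2\,\mathbb 1\{\mathbf h(\mathbf R)\ne\bar{\mathbf r}\}.$$

**Proof** Write $\mathbf h=\mathbf h(\mathbf R)$, and let $\mathbf r_\theta$ be the row picked under shift $\theta$. The term $\hat{\mathbf q}\cdot\mathbf r$ varies by at most 2, so $\mathbf r_\theta$ lies on the highest occupied level. Hence $\mathbf q\cdot\boldsymbol\ell\ge-\lambda$. Since $\|\boldsymbol\ell\|_\infty\le2$, this settles the case $\mathbf h\ne\bar{\mathbf r}$.

Now suppose $\mathbf h=\bar{\mathbf r}$. Let $g\ge0$ be the maximum of $\mathbf q\cdot(\mathbf r-\mathbf h)$ over the rows, and put $\rho=\min\{1,g/\lambda\}$. A row $\mathbf r$ has a higher level than $\mathbf h$ exactly when $\mathbf q\cdot(\mathbf r-\mathbf h)\ge\xi$, where
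$$\xi=\lambda\big(1-\operatorname{frac}(\mathbf q\cdot\mathbf h/\lambda+\theta)\big)$$
is uniform on $(0,\lambda]$. If $\xi>g$, then $\mathbf h$ is on the highest occupied level, so $\mathbf r_\theta=\mathbf h$. The event $\xi\le g$ has probability $\rho$, and on it $\mathbf q\cdot(\mathbf r_\theta-\mathbf h)\ge\xi$. Therefore $\|\boldsymbol\ell\|_\infty\le2\rho$, and
$$\mathbf q\cdot\boldsymbol\ell\ \ge\ \mathbb E\big[\xi\,\mathbb 1\{\xi\le g\}\big]=\frac{\lambda\rho^2}2\ \ge\ \frac\lambda8\|\boldsymbol\ell\|_\infty^2.\qquad∎$$

### 4.2. The algorithm

As in Agarwal et al. (2014), we run `Hedge` (Freund and Schapire, 1997) over the objectives and average the resulting rules. We replace their linear best response by the staircase rule.

---

**Algorithm 1** (staircase learner)

**Given:** $m$ examples and an integer $d\ge1$. Set $\lambda=2/d$ and $\kappa=\lambda/16$.

**Compute** $\hat{\mathbf q}$ from (1) on $\lfloor m/2\rfloor$ examples. Number the other examples $1,\dots,T$.

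**In each round** $t=1,\dots,T$:

- **Set** the probability vector $q_t(j)\propto\exp\big(-\kappa\sum_{\tau<t}\ell_\tau(j)\big)$.
- **Define** $\boldsymbol\ell_t=\mathbf R_t^\top\mathbf f_{\mathbf q_t}(\mathbf R_t)-\bar{\mathbf r}_t$.

**Output** $\hat{\mathbf p}=\frac1T\sum_{t=1}^T\mathbf f_{\mathbf q_t}$.

---

The vector $\boldsymbol\ell_t$ can be computed exactly, because each row changes level at most once as $\theta$ ranges over $[0,1)$.

**Lemma 6** *Algorithm 1 outputs a rule in $\mathcal P_{d+1}$. For every rational $\mathcal D$,*
$$\mathbb E[\mathtt{Reg}(\hat{\mathbf p})]\le\frac{32\,d\ln n+6n/d}{m}.$$

**Proof** The output is a mixture of rules in $\mathcal P_{d+1}$. For the regret, we use a standard second-order analysis (cf. Cesa-Bianchi et al., 2007). Note that $|\kappa\ell_t(j)|\le1/4$. Applying $e^{-x}\le1-x+x^2$ to the sum of the unnormalized weights gives, for every $j$,
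$$-\kappa\sum_t\ell_t(j)\le\ln n-\kappa\sum_t\mathbf q_t\cdot\boldsymbol\ell_t+\kappa^2\sum_t\|\boldsymbol\ell_t\|_\infty^2.\tag{2}$$

Let $\boldsymbol\mu_t=\boldsymbol\mu(\mathbf f_{\mathbf q_t})$. This is the conditional mean of $\boldsymbol\ell_t$ given the cloning sample and the earlier rounds. Define
$$W_j=\prod_t\exp\big(\kappa\ell_t(j)-\kappa^2\ell_t(j)^2-\kappa\mu_t(j)\big).$$
Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$, each factor has conditional mean at most $(1+\kappa\mu_t(j))e^{-\kappa\mu_t(j)}\le1$. Thus $\mathbb E W_j\le1$, and $\mathbb E\ln\sum_iW_i\le\ln n$ by Jensen's inequality. For every $j$,
$$\begin{aligned}
-\kappa\sum_t\mu_t(j)&=\ln W_j-\kappa\sum_t\ell_t(j)+\kappa^2\sum_t\ell_t(j)^2\\
&\le\ln\sum_iW_i+\ln n-\kappa\sum_t\Big(\mathbf q_t\cdot\boldsymbol\ell_t-2\kappa\|\boldsymbol\ell_t\|_\infty^2\Big)\\
&\le\ln\sum_iW_i+\ln n+\frac{3\kappa\lambda}2\sum_t\mathbb 1\{\mathbf h(\mathbf R_t)\ne\bar{\mathbf r}_t\}.
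\end{aligned}$$
The second line uses (2). The third uses Lemma 5 and $2\kappa=\lambda/8$.

The maximum of the left side over $j$ is $\kappa T\,\mathtt{Reg}(\hat{\mathbf p})$. Taking expectations and applying Lemma 4,
$$\mathbb E[\mathtt{Reg}(\hat{\mathbf p})]\le\frac{2\ln n}{\kappa T}+\frac{3\lambda}{2}\cdot\frac{n}{\lfloor m/2\rfloor+1}\le\frac{32\,d\ln n+6n/d}{m}.\qquad∎$$

For $s\ge2$, including $s=\infty$, take $d=\min\{s-1,\lceil\sqrt{n/\ln n}\,\rceil\}$. Lemma 6 then gives $\varepsilon_s=O\big((n/s+\sqrt{n\ln n})/m\big)$. For $s=1$, cloning gives the same bound. Together with Theorem 3, this proves the upper bound in Theorem 1.

## 5. Lower bounds

Throughout, $K=\lfloor n/6\rfloor$. We describe an action by a vector $\mathbf v$ with at most $3K$ coordinates in $[-1,1]$. It stands for the row $(\mathbf v,-\mathbf v,0,\dots,0)\in[-1,1]^n$. This encoding maps segments to segments, and in the new coordinates
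$$\mathtt{Reg}(\hat{\mathbf p})=\|\boldsymbol\mu(\hat{\mathbf p})\|_\infty .$$
The mentor may now use any nonzero signed weight vector $\mathbf w$, which corresponds to $\mathbf q^*=(\mathbf w^+,\mathbf w^-,\mathbf 0)/\|\mathbf w\|_1$. In each proof we draw the instance at random and bound the average regret.

### 5.1. A bound for all learners

**Lemma 7** *For $n\ge6$ and $m\ge\ln n$, we have $\varepsilon_\infty(n,m)=\Omega\big(\sqrt{\min\{n,m\}\ln n}\,/\,m\big)$, with at most two actions per context.*

**Proof** Let $N=\min\{K,m\}$. Draw $\boldsymbol\sigma\in\{\pm1\}^N$ and $\mathbf x_1,\dots,\mathbf x_N\in\{\pm1\}^K$ uniformly and independently. For each $i\le N$, with probability $1/(2m)$ the context has the two rows $(\mathbf x_i,\mathbf e_i)$ and $-(\mathbf x_i,\mathbf e_i)$. With the remaining probability it has the single row $\mathbf 0$. The mentor has weights $(\mathbf 0,\boldsymbol\sigma)$, so in context $i$ she picks $\sigma_i(\mathbf x_i,\mathbf e_i)$.

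Write the learner's mean choice in context $i$ as $\hat\sigma_i(\mathbf x_i,\mathbf e_i)$. Then
$$\mathtt{Reg}(\hat{\mathbf p})\ge\frac1{2m}\Big\|\sum_i(\hat\sigma_i-\sigma_i)\mathbf x_i\Big\|_\infty .$$
Let $U$ be the set of indices absent from the sample. Given the $\mathbf x_i$, the sample and the learner's randomness, the signs $\sigma_i$ for $i\in U$ are uniform. Pair each sign pattern with its negation and use $\|\mathbf c-\mathbf v\|+\|\mathbf c+\mathbf v\|\ge2\|\mathbf v\|$. This gives the first inequality in
$$\mathbb E[\mathtt{Reg}(\hat{\mathbf p})]\ge\frac1{2m}\,\mathbb E\Big\|\sum_{i\in U}\sigma_i\mathbf x_i\Big\|_\infty\ge\frac1{4m}\,\mathbb E\Big\|\sum_{i\le N}\sigma_i\mathbf x_i\Big\|_\infty .$$
The second is Jensen's inequality over $U$, which is independent of $\boldsymbol\sigma$ and the $\mathbf x_i$ and contains each index with probability $(1-\frac1{2m})^m\ge\frac12$.

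The coordinates of the last sum are $K$ independent random walks of length $N$. We have $N=\Omega(\min\{n,m\})$, and hence $N=\Omega(\ln n)$. Lemma 8 in Appendix A completes the proof. ∎

It remains to prove the bound $\Omega(\min\{\sqrt{\ln n/m},\,n/(sm)\})$ for finite $s$, and Theorem 2. Lemma 7 implies both when $m\le n$, and also when $n$ is below any fixed constant. So from now on, $m>n\ge n_0$ for a sufficiently large absolute constant $n_0$. In particular, $K\ge n/7$.

### 5.2. Short and long comparisons

Set
$$\eta=\frac K{8m}\in\Big[\frac n{56m},\frac n{48m}\Big],\qquad\gamma=\sqrt{\frac{\ln K}{4m}}\le\frac12 .$$
Actions have the form $(\mathbf z,\mathbf x,\mathbf y)$, where $\mathbf z\in[0,1]^D$ for some $D\le K$, and $\mathbf x,\mathbf y\in[-1,1]^K$.

Fix distinct points $\mathbf z_0\le\mathbf z_1\le\dots\le\mathbf z_{BL}$, ordered coordinatewise. They will be chosen separately for the two theorems. Let $H_j=(\mathbf z_j,\mathbf 0,\mathbf 0)$. The path $H_0,\dots,H_{BL}$ has $BL$ *edges*, which we group into $B$ *blocks* of $L$ consecutive edges.

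We write $[\mathbf r\mid\mathbf r']$ for the example whose two rows appear in uniformly random order and in which the mentor picks $\mathbf r$. A rule *errs* on this example if it picks $\mathbf r'$.

**Short comparisons.** For an edge $j$ and $\mathbf x\in\{\pm1\}^K$, let $\mathbf c=(\mathbf z_{j-1}+\mathbf z_j)/2$. The two short comparisons for $(j,\mathbf x)$ are
$$\big[H_{j-1}\ \big|\ (\mathbf c,\mathbf x,\mathbf 0)\big]\qquad\text{and}\qquad\big[(\mathbf c,-\mathbf x,\mathbf 0)\ \big|\ H_j\big].$$
In both, an error changes the payoff by
$$\big(\tfrac12(\mathbf z_j-\mathbf z_{j-1}),\ \mathbf x,\ \mathbf 0\big).\tag{3}$$

**Long comparisons.** For a block from $H_a$ to $H_b$ and an index $i\in[K]$, let $\mathbf c=(\mathbf z_a+\mathbf z_b)/2$. The long comparisons of sign $+$ and sign $-$ are, respectively,
$$\big[(\mathbf c,\mathbf 0,\mathbf e_i)\ \big|\ H_a\big]\qquad\text{and}\qquad\big[H_b\ \big|\ (\mathbf c,\mathbf 0,\mathbf e_i)\big].$$
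In the one of sign $\pm$, an error changes the payoff by
$$\big(-\tfrac12(\mathbf z_b-\mathbf z_a),\ \mathbf 0,\ \mp\mathbf e_i\big).\tag{4}$$

**The instances.** Draw $\boldsymbol\sigma\in\{\pm1\}^K$ and $I\in[K]$ uniformly and independently. An example from $\mathcal D_{\boldsymbol\sigma,I}$ is generated as follows.

- With probability $1-\eta$, choose a uniform edge, draw $\mathbf x$ with probability $2^{-K}(1+\gamma x_I)$, and output one of the two short comparisons uniformly.
- With probability $\eta$, choose a uniform block and a uniform index $i$, and output the long comparison of sign $\sigma_i$.

This instance is rational, with weights $(-\mathbf 1/D,\ \mathbf 0,\ \boldsymbol\sigma)$. Indeed, their inner product with (3) is negative, and their inner product with (4), for sign $\sigma_i$, is at most $\frac12-1$.

**Error rates.** Fix a rule. Let $\alpha_j$ be its error probability on the short comparisons of edge $j$ when $\mathbf x$ is *uniform*, and let $\alpha$ be the average of the $\alpha_j$. Let $\beta_i^\pm$ be its error probability on the long comparisons of index $i$ and sign $\pm$, averaged over blocks. These quantities are linear in the rule and do not depend on $(\boldsymbol\sigma,I)$. Finally, put
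$$\beta_{\min}=\min_i\,(\beta_i^++\beta_i^-),\qquad\bar\beta=\frac1K\sum_i\beta_i^{\sigma_i}.$$
Thus $\bar\beta$ is the error probability on long comparisons in the actual instance. In Steps 2 and 3, the rule is the output of an arbitrary learner, and probabilities are over $\boldsymbol\sigma$, $I$, the sample and the learner's randomness.

**Step 1** *Suppose a rule follows $\succeq$.*

*(a) If $H_j\succeq H_{j-1}$, then $\alpha_j\ge1/4$.*

*(b) If a block runs from $H_a$ to $H_b$ and $H_a\succeq H_b$, then for every $i$, the error probabilities on its two long comparisons of index $i$ sum to at least $1/2$.*

For (a), fix $\mathbf x$ and let $\mathbf v=(\mathbf c,\mathbf x,\mathbf 0)$. Either $\mathbf v\succeq H_{j-1}$ or $H_j\succeq\mathbf v$, since otherwise $H_{j-1}\succ\mathbf v\succ H_j$. So the rule errs with probability at least $1/2$ on the first comparison for $(j,\mathbf x)$ or on the second comparison for $(j,-\mathbf x)$. Averaging over $\mathbf x$ gives (a).

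For (b), let $\mathbf v=(\mathbf c,\mathbf 0,\mathbf e_i)$. In the same way, either $H_a\succeq\mathbf v$ or $\mathbf v\succeq H_b$. So one of the two error probabilities is at least $1/2$.

**Step 2** *With probability at least $3/8$, we have $\bar\beta\ge\beta_{\min}/4$.*

Let $U$ be the set of indices that occur in no long comparison in the sample. The expected number of long comparisons is $m\eta=K/8$. By Markov's inequality, $|U|\ge K/2$ with probability at least $3/4$.

Condition on $I$, the sample and the learner's randomness. The rule is now fixed, while the signs $\sigma_i$ for $i\in U$ remain uniform. The sums $\sum_{i\in U}\beta_i^{\sigma_i}$ and $\sum_{i\in U}\beta_i^{-\sigma_i}$ have the same distribution, and they add up to at least $|U|\beta_{\min}$. So the first is at least $|U|\beta_{\min}/2$ with conditional probability at least $1/2$. This proves the claim.

**Step 3** *For every fixed $\alpha_0>0$,*
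$$\Pr\big[\alpha\ge\alpha_0\ \text{ and }\ \mathtt{Reg}(\hat{\mathbf p})<\gamma\alpha_0/5\big]\le2\,\alpha_0^{-1/2}K^{-3/8}.$$

We show that a rule which errs often and still has low regret nearly identifies $I$. Let $\pi(\mathbf x)$ be its error probability on the short comparisons for $(j,\mathbf x)$, averaged over $j$ and over the two comparisons. With expectations over uniform $\mathbf x$, we have $\mathbb E\pi=\alpha$. For $i\in[K]$, define
$$\mathbf v_i=\mathbb E\big[\pi(\mathbf x)(1+\gamma x_i)\,\mathbf x\big].$$
By (3) and (4), the $\mathbf x$-part of $\boldsymbol\mu(\hat{\mathbf p})$ is $(1-\eta)\mathbf v_I$.

If $\alpha\ge\alpha_0$, let $J=\{i:\|\mathbf v_i\|_\infty<\gamma\alpha/4\}$. Otherwise let $J=\emptyset$. The set $J$ depends only on the rule. Since $(1-\eta)/4>1/5$, the event in the statement implies $I\in J$.

We first bound $|J|$. For $i,l\in J$,
$$\gamma\,\big|\mathbb E[\pi(\mathbf x)x_ix_l]-\alpha\big|=|v_i(l)-v_l(l)|<\gamma\alpha/2,$$
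so $\mathbb E[\pi(\mathbf x)x_ix_l]>\alpha/2$. For fixed $i$, the functions $x_ix_l$ with $l\in[K]$ are orthonormal. Bessel's inequality gives $|J|\alpha^2/4\le\mathbb E\pi^2\le\alpha$. Hence $|J|\le4/\alpha_0$.

Next, let $\mathbb E_0$ refer to the experiment in which $\gamma$ is replaced by zero when the sample is generated. Relative to it, the experiment with $I=i$ has likelihood ratio $\Lambda_i=\prod_t(1+\gamma x_{t,i})$, where the product is over the short comparisons in the sample. We have
$$\mathbb E_0\Lambda_i^2=\big(1+(1-\eta)\gamma^2\big)^m\le e^{m\gamma^2}=K^{1/4}.$$
By the Cauchy–Schwarz inequality,
$$\Pr[I\in J]=\frac1K\sum_i\mathbb E_0\big[\Lambda_i\mathbb 1\{i\in J\}\big]\le\sqrt{K^{1/4}\cdot\frac{\mathbb E_0|J|}{K}}\le2\,\alpha_0^{-1/2}K^{-3/8}.$$

**Finishing the proof of Theorem 1** Take
$$D=1,\qquad B=2s,\qquad L=\lceil64/\eta\rceil,\qquad z_j=\frac j{BL}.$$
The points $H_j$ lie in order on one segment. A preference with $s$ pieces divides this segment into at most $s$ intervals of monotonicity. At most $s-1$ blocks have their endpoints in different intervals, so the preference is monotone on at least half of the blocks.

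Consider a rule that follows this preference. On a weakly increasing block, Step 1(a) applies to every edge. On a weakly decreasing block, Step 1(b) applies. Therefore
$$4\alpha+2(\beta_i^++\beta_i^-)\ge\tfrac12\qquad\text{for every }i.\tag{5}$$
This inequality is linear in the rule, so it holds throughout $\mathcal P_s$. The learner's output thus always satisfies $\alpha\ge1/16$ or $\beta_{\min}\ge1/8$.

Apply Step 3 with $\alpha_0=1/16$. Its bound is at most $1/8$ for large $n_0$. So with probability at least $1/4$, the event of Step 2 occurs and the event of Step 3 does not. Assume this is the case.

If $\alpha\ge1/16$, then $\mathtt{Reg}(\hat{\mathbf p})\ge\gamma/80$. Otherwise $\bar\beta\ge1/32$. By (3) and (4), the $z$-coordinate of $\boldsymbol\mu(\hat{\mathbf p})$ is then at most
$$\frac1{2BL}-\frac{\eta\bar\beta}{2B}\le\frac\eta{128B}-\frac\eta{64B}=-\frac\eta{256s}.$$
We conclude that
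$$\mathbb E[\mathtt{Reg}(\hat{\mathbf p})]\ge\frac14\min\Big\{\frac\gamma{80},\ \frac\eta{256s}\Big\}=\Omega\left(\min\left\{\sqrt{\frac{\ln n}m},\ \frac n{sm}\right\}\right).$$
The larger of this bound and Lemma 7 is within a constant factor of the expression in Theorem 1. ∎

### 5.3. Small mixtures of arbitrary preferences

We now let the path turn into a new coordinate at every edge. Frequent errors on even one edge then show up in the regret.

**Proof of Theorem 2** If $k\ge\sqrt{m/n}$, the claim follows from Lemma 7. So assume $k<\sqrt{m/n}$, which is at most $\sqrt n$. Take
$$B=1,\qquad D=L=\Big\lceil\frac m{7kn}\Big\rceil,\qquad\mathbf z_j=\mathbf e_1+\dots+\mathbf e_j .$$
Since $m\le n^2$ and $K\ge n/7$, we have $D\le K$, as required. Since $m/(kn)\ge1$, we also have $L\le8m/(7kn)$. Hence
$$\frac1{392k}\le L\eta\le\frac1{42k}.\tag{6}$$

Let $A_j$ be $1-\eta$ times the error probability on the short comparisons of edge $j$ under $\mathcal D_{\boldsymbol\sigma,I}$. Since $\gamma\le1/2$ and $\eta\le1/48$, we have $\alpha_j/3\le A_j\le2\alpha_j$. By (3) and (4), the $j$-th $\mathbf z$-coordinate of $\boldsymbol\mu(\hat{\mathbf p})$ is
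$$\frac{A_j-L\eta\bar\beta}{2L}.\tag{7}$$

Apply Step 3 with $\alpha_0=1/(16000k)$. Its bound is $O(n^{1/4}n^{-3/8})$, which is at most $1/8$ for large $n_0$. As before, with probability at least $1/4$, the event of Step 2 occurs and the event of Step 3 does not. Assume this, and distinguish two cases.

*Case 1: the components with $H_L\succ H_0$ have total weight at least $1/2$.* One of them has weight at least $1/(2k)$. By transitivity, its preference satisfies $H_j\succeq H_{j-1}$ for some $j$. Step 1(a) gives $\alpha_j\ge1/(8k)$ for the mixture. By (6), $A_j\ge1/(24k)\ge\frac74L\eta$. Since $\bar\beta\le1$, the quantity (7) is at least $3\eta/8$, and so is the regret.

*Case 2: the components with $H_0\succeq H_L$ have total weight at least $1/2$.* Step 1(b) gives $\beta_{\min}\ge1/4$, so $\bar\beta\ge1/16$. Suppose $\mathtt{Reg}(\hat{\mathbf p})\le\eta/200$. Then (7) implies
$$A_j\ge L\eta\Big(\frac1{16}-\frac1{100}\Big)\ge\frac{L\eta}{20}\qquad\text{for every }j.$$
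By (6), $\alpha\ge L\eta/40\ge\alpha_0$. Since the event of Step 3 does not occur, $\mathtt{Reg}(\hat{\mathbf p})\ge\gamma\alpha_0/5$.

Combining the cases, $\mathbb E[\mathtt{Reg}(\hat{\mathbf p})]\ge\frac14\min\{\eta/200,\ \gamma\alpha_0/5\}$, which is the claimed bound. ∎

## 6. Conclusions and open questions

We have determined how much a rational mentor without ties improves the regret of robust multi-objective learning. For $m\ge n$, the optimal rate is $\sqrt{n\ln n}/m$. Mixtures of convex preferences cannot improve, beyond constants, on the better of cloning and the algorithm of Agarwal et al. (2014). The number of monotone pieces governs the transition between these rates.

We do not know whether the dependence on $k$ in Theorem 2 is tight, or what replaces that bound when $m>n^2$.

Algorithm 1 scans the rows of each context. When the actions are the policies of an MDP, one may only have a planner for linear utilities. It would be useful to know whether a mixture of preferences can attain the optimal rate using few calls to such a planner.

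## Appendix A. The maximum of independent random walks

The following estimate is standard. We include a proof for completeness.

**Lemma 8** *Let $S_1,\dots,S_K$ be independent sums of $N$ independent uniform signs, where $K,N\ge1$. Then*
$$\mathbb E\max_j|S_j|=\Omega\Big(\sqrt{N\min\{N,\ln 2K\}}\Big).$$

**Proof** Let $G=\min\{N,\lceil\frac13\ln2K\rceil\}$. Split each sum into $G$ groups, each with at least $N/(2G)$ terms. A sum $X$ of $g$ uniform signs has $\mathbb EX^2=g$ and $\mathbb EX^4\le3g^2$. The Paley–Zygmund inequality and symmetry give $\Pr[X\ge\sqrt g/2]\ge3/32>e^{-3}$. Applying this to every group,
$$\Pr\big[S_j\ge\sqrt{NG/8}\,\big]\ge e^{-3G}\ge\frac{e^{-3}}{2K}.$$
By independence, some $S_j$ reaches $\sqrt{NG/8}$ with probability at least $1-\exp(-e^{-3}/2)$. ∎
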